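\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\uP}{\underline{P}}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
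\title{Mean-Variance Portfolio Selection in Contagious Markets\\ with General Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Shen and Zou expressed the efficient strategy and frontier of a market with exponential Hawkes jumps through a non-local partial differential equation. We extend their theorem to convex cone constraints and to non-explosive jumps, with intensities and coefficients that depend on the whole jump history. If the integrated squared Sharpe ratio is bounded, the efficient strategy is square integrable. If the intensity is also dominated by a Hawkes intensity with integrable kernel, the frontier is given by the only solution of a non-local equation whose logarithm grows at most linearly. Under a local non-degeneracy condition on the diffusion, the frontier formula holds as an infimum without any growth condition on the risk premium. Uniqueness does need a growth condition: with one jump source, the equation of Shen and Zou has a continuum of classical nonpositive solutions exactly when the jumps are self-exciting and have nonzero mean. For linear Hawkes markets with constant coefficients, we prove that the minimal variance is nondecreasing in every baseline and kernel and, without constraints, give explicit sharp bounds for it.
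\end{abstract}

\section{Introduction}

Large price moves tend to arrive in bursts that spread from one asset to another. The mutually exciting processes of \cite{H71} are a standard description of this behavior; see \cite{ACL15}. With exponential kernels the intensity is a finite-dimensional Markov process. Kernels estimated from market data, however, often decay like a power \citep{BMM15}, and then the whole jump history matters.

We study the precommitted mean-variance (MV) problem, which goes back to \cite{M52} and, in continuous time, to \cite{ZL00}. Our starting point is Theorem 4.1 of \cite{SZ22}. For exponential kernels, constant coefficients and unconstrained trading, it gives the efficient strategy and frontier in terms of the solution $g$ of a non-local partial differential equation (PDE). Their Lemma 3.2 asserts, with no growth condition, that $g$ is unique. They examine the effect of contagion on the frontier numerically for one asset, and propose non-exponential kernels as a problem for future work.

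The closest general results come from quadratic hedging. \cite{CK07} describe the solution in semimartingale markets by an opportunity process. \cite{JMSS12} characterize this process, without constraints, by a backward stochastic differential equation (BSDE). Under a reverse H\"older inequality they obtain uniqueness among solutions bounded above and away from zero. \cite{CS13} show that cone constraints lead to two opportunity processes, which form the maximal solution of a BSDE system. The form of our feedback and frontier, and the role of maximality, come from these papers. \cite{HSX23} solve the constrained Riccati system for Poisson jumps, and \cite{DG26} treat affine Volterra models with jumps. In Hawkes markets, \cite{AH16} maximize utility for exponential kernels, and \cite{KT25} approximate control problems with general kernels by Markovian ones. To our knowledge, these works neither decide whether the PDE above has other solutions nor order the frontiers of different Hawkes markets.

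Our contributions are the following.
\begin{itemize}
\item Theorem \ref{thm:main} gives the efficient strategy and frontier for general memory and convex cone constraints, through a deterministic equation. It holds under either of two conditions. One is a bound on the integrated squared Sharpe ratio, which covers the market of \cite{SZ22} with any integrable kernels. The other is a local non-degeneracy of the diffusion, which allows unbounded risk premia, as in \cite{AH16}. In the second case the efficient wealth is obtained as an $L^2$ limit of admissible wealths.

\item Under the first condition and a Hawkes bound on the intensity, we prove uniqueness among solutions whose logarithm has linear growth. Theorem \ref{thm:pde} shows that uniqueness can fail at quadratic growth in the model of \cite{SZ22}, and that it does fail at the parameters of their numerical example. Their frontier formula is then wrong for a continuum of solutions. For one jump source we determine exactly when there is more than one solution bounded above.

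\item For linear Hawkes markets with constant coefficients, in any dimension, Theorem \ref{thm:mono} shows that larger baselines or kernels never improve the frontier. This proves the monotonicity observed numerically by \cite{SZ22}, with a proviso for the mean-reversion speed. Without constraints, Theorem \ref{thm:bounds} encloses the frontier between two explicit sharp bounds.
\end{itemize}

Section \ref{sec:prob} states the problem and Section \ref{sec:eq} introduces the non-local equation. Section \ref{sec:main} contains the main theorem, Section \ref{sec:hawkes} treats Hawkes markets, and Section \ref{sec:con} concludes. Technical proofs are in Appendixes A--C.

\section{Problem formulation}\label{sec:prob}

\subsection{Probabilistic setup and jump modeling}

Fix $T<\infty$ and a Polish space $E$ of marks. A \emph{history} is a finite sequence $h=((t_1,z_1),\dots,(t_n,z_n))$ with $0<t_1<\dots<t_n\le T$ and $z_i\in E$. We write $n(h)=n$ and $t_h=t_n$, with $t_\emptyset=0$. A \emph{state} is a pair $(t,h)$ with $t_h\le t\le T$. For $t>t_h$, the history $h\oplus(t,z)$ is $h$ followed by the event $(t,z)$.

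Let $\nu(t,h,\dd z)$, $t>t_h$, be a Borel kernel with finite total mass $\Lambda(t,h)$. Started from a state $(t,h)$, the marked point process $N$ on $(t,T]\times E$ has compensator $\nu(v,h_{v-},\dd z)\,\dd v$, where $h_v$ consists of $h$ and the events in $(t,v]$. We write $\widetilde N$ for the compensated measure. The filtration is any one, satisfying the usual conditions, in which $N$ has this compensator and $W$ is a multidimensional Brownian motion. Unless stated otherwise, we start from $(0,\emptyset)$.

The \emph{linear Hawkes process} has marks $(l,z)\in\{1,\dots,m\}\times(-1,\infty)$ and
\begin{equation}\label{eq:hawkes}
\nu(t,h,\{l\}\times\dd z)=\lam_l(t,h)\,\nu_l(\dd z),\qquad
\lam_l(t,h)=\mu_l(t)+\sum_{i=1}^{n(h)}\phi_{l\,l_i}(t-t_i).
\end{equation}
Here $l_i$ is the type of the $i$th event, the $\nu_l$ are probability measures, and $\mu_l,\phi_{lj}:(0,T]\to[0,\infty)$ are integrable. This process does not explode, and its mean intensity $\bar\lam$ is the integrable solution of $\bar\lam=\mu+\phi*\bar\lam$. The \emph{exponential case} is
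\begin{equation}\label{eq:exp}
\mu_l(t)=\lam_{l\infty}+(\lam_{l0}-\lam_{l\infty})e^{-\alpha_lt},\qquad
\phi_{lj}(t)=\beta_{lj}e^{-\alpha_lt},
\end{equation}
with $\alpha_l,\lam_{l0}>0$ and $\beta_{lj},\lam_{l\infty}\ge0$.

\subsection{Financial market with contagion risk}

The interest rate $r$ is constant. The $k$ risky prices satisfy $\dd S_i=S_i(t-)(r\,\dd t+\dd R_i)$, where
\begin{equation}\label{eq:R}
\dd R=B\,\dd t+\sigma\,\dd W+\int_E\eta\,\widetilde N(\dd t,\dd z)
=b\,\dd t+\sigma\,\dd W+\int_E\eta\,N(\dd t,\dd z).
\end{equation}
The coefficients $B(t,h)$, $\sigma(t,h)$ and $\eta(t,h,z)\in(-1,\infty)^k$ are Borel and are evaluated at $h=h_{t-}$. The drift between events is $b=B-\int\eta\,\dd\nu$. Put
\[
\Sigma=\sigma\sigma^\top+\int\eta\eta^\top\dd\nu,\qquad
|a|_\Sigma^2=a^\top\Sigma a,\qquad
\kappa=B^\top\Sigma^{-1}B,\qquad
A(t,h)=\int_0^t\kappa(v,h_{v-})\,\dd v,
\]
where in the last integral $h_{v-}$ is the part of $h$ before $v$. Thus $\kappa$ is the squared instantaneous Sharpe ratio. We will often use
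\begin{equation}\label{eq:cs}
|a^\top B|\le\sqrt\kappa\,|a|_\Sigma,\qquad
\Big|\int a^\top\eta\,\dd\nu\Big|\le\sqrt\Lambda\,|a|_\Sigma .
\end{equation}
The following assumption is in force throughout.

\begin{ass}\label{ass}
The matrix $\Sigma$ is finite and positive definite. For every $h$, the functions $\Lambda$, $\operatorname{tr}\Sigma$ and $\kappa$ are integrable over $t\in(t_h,T)$. From every state, $N$ has finitely many events almost surely.
\end{ass}

Three further conditions are used only where stated.
\begin{itemize}
\item[(K)] There is a constant $K$ with $A(T,h)\le K$ for all $h$.
\item[(D)] The matrix $\sigma\sigma^\top$ is invertible and, for every $h$, $\vartheta:=b^\top(\sigma\sigma^\top)^{-1}b$ is integrable over $(t_h,T)$.
\item[(H)] $\Lambda(t,h)\le\widehat\Lambda(t,h):=\hat\mu(t)+\sum_i\hat\phi(t-t_i)$ for some nonnegative $\hat\mu,\hat\phi\in L^1(0,T)$.
\end{itemize}

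A \emph{standard Hawkes market} has intensities \eqref{eq:hawkes}, constant $B$ and $\sigma$ with $\sigma\sigma^\top$ invertible, and $\eta=J_lz$ at the mark $(l,z)$. Here $J_l\in[0,1]^k$, and each $\nu_l$ has a finite second moment. The market of \cite{SZ22} is of this type, with \eqref{eq:exp}.

\begin{rmk}
Every standard Hawkes market satisfies (H), and (K) with $K=TB^\top(\sigma\sigma^\top)^{-1}B$. Its kernels may be singular or supercritical. Condition (D) asks for no uniformity in $h$. It holds if $b$, rather than $B$, is constant, which gives the uncompensated jumps of \cite{AH16}. For bounded $\mu$ and $\phi$, it also holds when $B$ is any locally bounded Borel function of $\lam$. In both cases $\kappa\le\vartheta+\Lambda$ is integrable, as Assumption \ref{ass} requires.
\end{rmk}

Let $\Pi\subset\Rb^k$ be a closed convex cone; for example, $\Pi=[0,\infty)^k$ forbids short sales. The vector $\pi(t)$ lists the amounts held in the risky assets, and wealth satisfies $\dd X=rX\,\dd t+\pi^\top\dd R$ with $X(0)=x_0$.

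\begin{definition}
A predictable $\Pi$-valued process $\pi$ is admissible, written $\pi\in\Ac$, if
\[
\Eb\Big[\int|\pi|_\Sigma^2\,\dd t+\Big(\int|\pi^\top B|\,\dd t\Big)^2\Big]<\infty .
\]
\end{definition}

Under (K) the second term is at most $K$ times the first. In the market of \cite{SZ22} with $\Pi=\Rb^k$, this is their admissible class.

\begin{pro}
Given $\xi$ with $d:=\xi-x_0e^{rT}\ge0$, find
\[
\Vc(\xi)=\inf\{\Var X(T):\ \pi\in\Ac,\ \Eb X(T)=\xi\}
\]
and a strategy that achieves it. We set $\inf\emptyset=\infty$.
\end{pro}

With $u=e^{r(T-t)}\pi$ we have $X(T)=x_0e^{rT}+\int_0^Tu^\top\dd R$. We therefore first minimize $\Eb Y_T^2$ over admissible $u$, from an arbitrary state $(t,h)$, where
\begin{equation}\label{eq:Y}
Y_v=y+\int_t^vu^\top\dd R .
\end{equation}
For admissible $u$, Doob's inequality gives $\Eb\sup_vY_v^2<\infty$.

\section{The non-local equation}\label{sec:eq}

Let $\Cc$ be the class of Borel functions $P(t,h,s)$ of a state and a sign $s\in\{-1,1\}$ that are absolutely continuous in $t\in[t_h,T]$ and bounded on $\{n(h)\le n\}$ for each $n$. We write $\dot P$ for the time derivative, $P^z$ for $P$ evaluated at $(t,h\oplus(t,z))$, and
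\[
P\ang y=P(t,h,1)(y^+)^2+P(t,h,-1)(y^-)^2 .
\]
For $a\in\Rb^k$ define, at $(t,h,s)$,
\begin{equation}\label{eq:H}
H^P(a)=P\,\big(2s\,a^\top b+|\sigma^\top a|^2-\Lambda\big)+\int P^z\ang{s+a^\top\eta}\,\nu(\dd z),
\qquad \Dc^P(a)=\dot P+H^P(a).
\end{equation}
Both expressions are linear in $P$. If $P>0$, then $H^P$ is continuously differentiable and strongly convex in $a$, because $\Sigma$ is positive definite. It then has a unique minimizer $a^P(t,h,s)$ over $\Pi$, which is Borel. The non-local equation is
\begin{equation}\label{eq:ric}
\dot P+\min_{a\in\Pi}H^P(a)=0,\qquad P(T,\cdot,\cdot)=1 .
\end{equation}
A \emph{solution} is a positive $P\in\Cc$ that satisfies \eqref{eq:ric} for every $(h,s)$ and almost every $t$. For a \emph{supersolution}, ``$=0$'' is replaced by ``$\le0$''. The constant $1$ is a supersolution, since $H^1(0)=0$.

\begin{lemma}\label{lem:ito}
Let $P\in\Cc$, and let $Y$ be given by \eqref{eq:Y} with $\int|u|_\Sigma^2\,\dd v<\infty$ a.s. Then $P(v,h_v)\ang{Y_v}$ is a local martingale plus the time integral of the drift
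\[
Y^2\,\Dc^P(u/|Y|)\,\mathbf 1_{\{Y\ne0\}}+\mathbf 1_{\{Y=0\}}\int P^z\ang{u^\top\eta}\,\dd\nu ,
\]
where $\Dc^P$ is evaluated at $s=\sgn Y$.
\end{lemma}

\begin{proof}
Between events, apply It\^o's formula with the second form of \eqref{eq:R}. This is allowed because $(y^\pm)^2$ have Lipschitz derivatives. The second-order term vanishes on $\{Y=0\}$, since $\sigma^\top u=0$ almost everywhere there by the occupation formula. An event adds $P^z\ang{Y_-+u^\top\eta}-P\ang{Y_-}$. This quantity is pathwise integrable with respect to $\nu(\dd z)\,\dd v$, so its compensated sum is a local martingale. Homogeneity of degree two gives the stated drift.
\end{proof}

Define
\begin{equation}\label{eq:sub}
\uP=e^{A(t,h)-K}\ \text{ under (K)},\qquad
\uP=\exp\Big(-\int_t^T(\vartheta+\Lambda)(v,h)\,\dd v\Big)\ \text{ under (D)}.
\end{equation}
If both conditions hold, either choice may be used. In the first case $\Dc^{\uP}(a)=\uP\,(\kappa+2s\,a^\top B+|a|_\Sigma^2)\ge0$. In the second case, every positive $P\in\Cc$ satisfies
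\begin{equation}\label{eq:Dlow}
H^P(a)\ge-P\,(\vartheta+\Lambda),
\end{equation}
so again $\Dc^{\uP}\ge0$. By \eqref{eq:Dlow}, every supersolution lies above the second function in \eqref{eq:sub}. This bound ignores what happens after the next event, which is why (D) needs no growth condition.

\begin{lemma}\label{lem:perron}
Assume (K) or (D).
\begin{itemize}
\item[(i)] If $P$ is a supersolution with $\uP\le P\le1$, there is a largest solution below $P$, and it lies above $\uP$. We denote by $L$ the solution obtained from $P=1$.
\item[(ii)] Let $P_j\in\Cc$ decrease to $Q$, with $\uP\le P_j\le1$. Suppose that, for each $h$, $P_j$ satisfies \eqref{eq:ric} at $h$ for all large $j$. Then $Q$ is a solution and $a^{P_j}\to a^Q$ pointwise.
\item[(iii)] Let $P\in\Cc$ and $\uP\le P\le1$. In case (K), $|a^P|_\Sigma^2\le c\,(\kappa+\Lambda)$, with $c$ depending only on $K$. In case (D), $|\sigma^\top a^P|^2\le4\vartheta+2\Lambda/P$.
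\end{itemize}
\end{lemma}

\begin{proof}
See Appendix \ref{app:perron}.
\end{proof}

\section{Efficient strategy and efficient frontier}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} and one of (K) and (D) hold. Let $L$ be the largest solution of \eqref{eq:ric} with values in $(0,1]$, and put $\ell=L(0,\emptyset,-1)>0$. If $\ell=1$, no admissible strategy has expected terminal wealth above $x_0e^{rT}$. If $\ell<1$, the following hold for every $\xi\ge x_0e^{rT}$.
\begin{itemize}
\item[(i)] The efficient frontier is
\begin{equation}\label{eq:front}
\Vc(\xi)=\frac{\ell}{1-\ell}\,\big(\xi-x_0e^{rT}\big)^2 .
\end{equation}
\item[(ii)] Let $\widehat X(t)=X(t)-\big(x_0e^{rT}+\frac d{1-\ell}\big)e^{-r(T-t)}$. The feedback
\begin{equation}\label{eq:pi}
\pi^*(t)=|\widehat X(t-)|\;a^L\big(t,h_{t-},\sgn\widehat X(t-)\big),
\end{equation}
with $\pi^*=0$ when $\widehat X=0$, defines a unique wealth process. Its terminal value has mean $\xi$ and variance $\Vc(\xi)$, and is the $L^2$ limit of the terminal wealth along every minimizing sequence.
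\item[(iii)] Under (K), $\pi^*$ is admissible and is the unique efficient strategy.
\end{itemize}
Moreover, whatever the value of $\ell$:
\begin{itemize}
\item[(iv)] Under (K), $e^{-K}\le L\le1$, and $L$ is the only solution with bounded logarithm. Under (K) and (H), it is the only solution $Q$ such that $|\log Q|\le M(1+n(h))$ for some constant $M$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (iv) is proved in Appendix \ref{app:unique}, using Step 1 below. Steps 1 and 2 show that, from every state,
\begin{equation}\label{eq:value}
\inf_{u\in\Ac}\Eb Y_T^2=L(t,h)\ang y .
\end{equation}
The inequality ``$\ge$'' is immediate. Indeed, for admissible $u$ the process $L\ang Y$ has nonnegative drift by Lemma \ref{lem:ito}, and it is dominated by $\sup Y^2$.

Let $Y^*$ solve \eqref{eq:Y} with $u^*=|Y^*_-|\,a^L(\cdot,\sgn Y^*_-)$. It is constructed uniquely, event by event. Between events it is a stochastic exponential and keeps its sign, and it stays at zero once it gets there. The required integrability of $|\sigma^\top a^L|^2+|b^\top a^L|$ follows from Lemma \ref{lem:perron}(iii).

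\medskip\noindent
\textbf{Step 1:} Under (K), $u^*$ is admissible and attains \eqref{eq:value}.

Let $u$ be $\Rb^k$-valued with $\int|u|_\Sigma^2\,\dd v<\infty$ a.s. By It\^o's formula and \eqref{eq:cs}, the drift of $e^{2A}Y^2$ is
\[
e^{2A}\big(2\kappa Y^2+2Yu^\top B+|u|_\Sigma^2\big)\ge\tfrac12|u|_\Sigma^2 .
\]
Hence, along a localizing sequence $\tau_i$,
\begin{equation}\label{eq:energy}
\Eb\int_t^{\tau_i}|u|_\Sigma^2\,\dd v\le2e^{2K}\,\Eb Y_{\tau_i}^2 .
\end{equation}
By Lemma \ref{lem:perron}(iii), both \eqref{eq:energy} and Lemma \ref{lem:ito} apply to $u^*$. The process $L\ang{Y^*}$ is a nonnegative local martingale and $L\ge e^{-K}$, so $\Eb(Y^*_{\tau_i})^2\le e^Ky^2$. Now \eqref{eq:energy} shows that $u^*$ is admissible. Therefore $L\ang{Y^*}$ is a martingale, and $\Eb(Y_T^*)^2=L\ang y$.

\medskip\noindent
\textbf{Step 2:} Under (D), \eqref{eq:value} holds, and $Y_T^*$ is the $L^2$ limit along a minimizing sequence.

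Let market $j$ be obtained by replacing $B$ with $B\mathbf 1_{\{A<j\}}$. It satisfies (K) with $K=j$. Let $L_j$, $a_j$ and $Y^j$ be its value, feedback and optimal process from Step 1. From a state with $A\ge j$, the returns in market $j$ are local martingales. So $L_j=1$ at such states, the expression $H$ in \eqref{eq:H} reduces to $|a|_\Sigma^2$, and $a_j=0$. The optimal control of market $j$ is therefore admissible, and produces the same $Y^j$, in market $j+1$ and in the original market. It follows that $L\le L_{j+1}\le L_j$.

When $j>A(T,h)$, the function $L_j$ satisfies the original equation at $h$. By Lemma \ref{lem:perron}(ii), $\lim L_j$ is a solution, and by maximality it equals $L$. Thus $\Eb(Y^j_T)^2\to L\ang y$, which proves \eqref{eq:value}.

The same lemma gives $a_j\to a^L$, with $|\sigma^\top a_j|^2\le4\vartheta+2\Lambda/L$ at each $h$ for large $j$. A path visits only finitely many histories. Dominated convergence therefore gives, almost surely and for both signs,
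\[
\int_t^T\big(|\sigma^\top(a_j-a^L)|^2+|b^\top(a_j-a^L)|\big)\,\dd v\to0 .
\]
Over each interval between events, and at each event, $Y^j$ is transformed by a map $y\mapsto y^+\chi_+^j-y^-\chi_-^j$. By the above, the factors $\chi^j_\pm$ converge in probability to those of $Y^*$. Induction over the events gives $Y_T^j\to Y_T^*$ in probability. Finally, $(Y_T^j)$ is a minimizing sequence for the $L^2$ norm on a convex set, so it is Cauchy in $L^2$.

\medskip\noindent
\textbf{Step 3:} Solve the MV problem.

Let $\Gc$ be the convex cone of gains $\int_0^Tu^\top\dd R$ with $u\in\Ac$, and let $\overline\Gc$ be its closure in $L^2$. Start $Y^*$ from $(0,\emptyset)$ with $y=-1$. By Steps 1 and 2, $G^*=1+Y_T^*$ is the projection of the constant $1$ onto $\overline\Gc$, and $\Eb(G^*-1)^2=\ell$. Since $\overline\Gc$ is a cone, $\Eb[G^*(G^*-1)]=0$. Hence $\Eb G^*=\Eb(G^*)^2=1-\ell$. If $\ell=1$, then $G^*=0$, which means that $\Eb G\le0$ for all $G\in\Gc$.

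Let $\ell<1$ and $w=d/(1-\ell)$. The projection of the constant $w$ is $wG^*$, which has mean $d$. For any $G\in\overline\Gc$ with mean $d$, the projection inequality gives
\begin{equation}\label{eq:proj}
\Var G=\Eb(G-w)^2-w^2\ell^2\ge w^2\ell(1-\ell)+\Eb(G-wG^*)^2,
\end{equation}
with equality for $G=wG^*$. If $G_j\in\Gc$ tends to $G^*$, then $d\,G_j/\Eb G_j$ is feasible for large $j$ and tends to $wG^*$. This proves (i). Under \eqref{eq:pi} we have $e^{r(T-t)}\widehat X=wY^*$, so the gain is $wG^*$, and (ii) follows from \eqref{eq:proj}.

Under (K), $\pi^*$ is admissible by Step 1. Two efficient strategies have the same terminal wealth by \eqref{eq:proj}. Applying \eqref{eq:energy} to their difference and letting $i\to\infty$ shows that they agree almost everywhere. This proves (iii).
\end{proof}

\begin{corollary}\label{cor:free}
In Theorem \ref{thm:main}, let $\Pi=\Rb^k$. Then $L$ does not depend on $s$. Put
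\[
q=\frac{L^z}{L},\qquad
\Gamma=\sigma\sigma^\top+\int q\,\eta\eta^\top\dd\nu,\qquad
\mathcal Z=B+\int(q-1)\,\eta\,\dd\nu .
\]
Then $\pi^*=-\Gamma^{-1}\mathcal Z\,\widehat X(t-)$, and $g=\log L$ solves $\dot g+\int(q-1)\,\dd\nu=\mathcal Z^\top\Gamma^{-1}\mathcal Z$.
\end{corollary}

\begin{proof}
The value \eqref{eq:value} is even in $y$. Expanding \eqref{eq:H} gives $H^L(a)/L=\int(q-1)\,\dd\nu+2s\,a^\top\mathcal Z+a^\top\Gamma a$. Now minimize over $a$.
\end{proof}

\section{Analysis of Hawkes markets}\label{sec:hawkes}

\subsection{The solutions to the non-local PDE}

Consider a standard Hawkes market in the exponential case, with $\Pi=\Rb^k$. It satisfies (K), (D) and (H). Let $\beta_{(l)}$ be the $l$th column of $\beta$. For a function $g(t,\lam)$, the equation in Corollary \ref{cor:free} becomes
\begin{equation}\label{eq:pde}
g_t+\sum_l\alpha_l(\lam_{l\infty}-\lam_l)\,g_{\lam_l}+\sum_l\lam_l(q_l-1)=\mathcal Z^\top\Gamma^{-1}\mathcal Z,\qquad g(T,\cdot)=0,
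\end{equation}
where $\Gamma$ and $\mathcal Z$ are formed with $q_l=e^{g(t,\lam+\beta_{(l)})-g(t,\lam)}$. This is the PDE of \cite{SZ22}, and \eqref{eq:front} and Corollary \ref{cor:free} reduce to the formulas of their Theorem 4.1.

By a solution of \eqref{eq:pde} we mean a locally bounded Borel function on $[0,T]\times(0,\infty)^m$ that is absolutely continuous, and satisfies the equation almost everywhere, along each characteristic $\dot\lam_l=\alpha_l(\lam_{l\infty}-\lam_l)$. Every $C^1$ solution qualifies. Write $|\lam|=\sum_l\lam_l$, and let $\bar\eta_l=J_l\int z\,\nu_l(\dd z)$ be the mean jump of type $l$.

\begin{theorem}\label{thm:pde}
\begin{itemize}
\item[(i)] Equation \eqref{eq:pde} has exactly one solution $g^*$ with $\sup|g^*|/(1+|\lam|)<\infty$. It is bounded and nonpositive, and $\ell=e^{g^*(0,\lam_0)}$. If all $\bar\eta_l$ vanish, it is the only solution bounded above.
\item[(ii)] Suppose that no column of $\beta$ is zero and that some $v\in\Rb^k$ has $v^\top\bar\eta_l>0$ for all $l$. Then there are $c,c'>0$ and, for each $t_0\in(0,T]$, a solution $g^{t_0}\le g^*$ that equals $g^*$ for $t\ge t_0$ and satisfies
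\begin{equation}\label{eq:quad}
-c'(1+|\lam|^2)\le g^{t_0}(t,\lam)\le-c\,(t_0-t)|\lam|^2+c'|\lam|^{3/2},\qquad t<t_0 .
\end{equation}
If in addition some $\nu_l$ is not a point mass, then $g^{t_0}(t,\lam)<g^*(t,\lam)$ for all $t<t_0$ and all $\lam$.
\item[(iii)] Let $m=1$. If $\beta\bar\eta_1=0$, exactly one $C^1$ solution is bounded above. Otherwise there is a continuum of nonpositive $C^1$ solutions.
\end{itemize}
\end{theorem}

\begin{proof}
Each point $(t,\lam)$ is the initial state of a market on $[t,T]$. In that market, a function of time and intensity is also a function of time and history. The iteration in Appendix \ref{app:perron} solves one scalar equation along each characteristic, so it maps functions of $(t,\lam)$ to functions of $(t,\lam)$. Hence Lemma \ref{lem:perron}(i) applies to \eqref{eq:pde}.

(i) Let $e^{g^*}$ be the solution obtained from $P=1$. The intensity is at most a constant times $1+n(h)$, so Theorem \ref{thm:main}(iv) gives boundedness and uniqueness. If all $\bar\eta_l$ vanish, then $\vartheta$ is constant. By \eqref{eq:Dlow}, every solution is then bounded below by a constant multiple of $-(1+|\lam|)$, and the last claim follows.

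(ii) Scale $v$ so that $v^\top\bar\eta_l\ge1$ for all $l$. Let $\eps=|\sigma^\top v|^{-2}$, $\bar\alpha=\max_l\alpha_l$ and $c=\eps/(2+4\bar\alpha T)$, and let $\beta_*>0$ be the smallest column sum of $\beta$. With $x=|\lam|$ and a constant $c_1\ge1$, put
\[
w(t,x)=\big(c\,(t_0-t)x^2-c_1x^{3/2}\big)^+,\qquad P=e^{-w}.
\]
We claim that $P$ is a supersolution when $c_1$ is large. By symmetry take $s=1$. With $\dot w$ the derivative along the characteristic and $q_l$ formed from $g=-w$, we must find $a$ such that
\begin{equation}\label{eq:need}
-\dot w+2a^\top\Big(B-\sum_l\lam_l\bar\eta_l\Big)+|\sigma^\top a|^2-x+\sum_l\lam_lq_l\int(1+a^\top J_lz)^2\,\nu_l(\dd z)\le0 .
\end{equation}
On $\{w=0\}$ we have $q_l\le1$ and, almost everywhere along characteristics, $\dot w=0$. So $a=0$ works there.

On $\{w>0\}$ we have $x>(c_1/cT)^2$ and $\frac12c_1\sqrt x\le w_x\le2cTx$. These inequalities persist when $x$ increases. Since $\dot x\ge-\bar\alpha x$, we obtain
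\[
-\dot w\le c\,(1+2\bar\alpha T)x^2=\tfrac12\eps x^2,\qquad q_l\le e^{-\beta_*\sqrt x/2}.
\]
Take $a=\eps xv$. For $x\ge1$, the left side of \eqref{eq:need} is at most
\[
-\tfrac12\eps x^2+c_2x+c_2x^3e^{-\beta_*\sqrt x/2},
\]
where $c_2$ depends on neither $c_1$ nor $t_0$. If $c_1$ is large, this is negative for all $x>(c_1/cT)^2$. The claim follows.

Apply Lemma \ref{lem:perron}(i) to $P$ in case (D), and call the resulting solution $Q=e^{g^{t_0}}$. The bounds $\uP\le Q\le P$ give \eqref{eq:quad}, and $Q\le L=e^{g^*}$ by maximality. On $[t_0,T]$ we have $P=1$, so the iterations for $Q$ and $L$ coincide there.

Suppose that $\nu_l$ is not a point mass. Then $\int(1+a^\top J_lz)^2\,\dd\nu_l>0$ for every $a$. Hence the function $f$ in \eqref{eq:f} satisfies $f^L\ge f^Q$, with strict inequality wherever $L>Q$ after a jump of type $l$. Along a characteristic, with $\mathfrak m$ an integrable Lipschitz constant of $f^L$,
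\[
-\tfrac{\dd}{\dd t}(L-Q)\ge-\mathfrak m\,(L-Q)+f^L(t,Q)-f^Q(t,Q).
\]
If $L=Q$ at $(t,\lam)$, it follows that $L=Q$ at $(t',\lam(t')+\beta_{(l)})$ for almost every $t'>t$. If $t<t_0$, we can repeat this step indefinitely at times below $(t+t_0)/2$. We find points with $L=Q$ and $|\lam|\to\infty$. This contradicts \eqref{eq:quad}, because $g^*$ is bounded.

(iii) If $\beta=0$, then \eqref{eq:pde} is a linear transport equation with smooth data, and it has a unique solution, which is smooth. If $\beta>0$, every solution is $C^1$ by Appendix \ref{app:reg}, and we apply (i) or (ii). The functions $g^{t_0}$ are distinct, since $g^{t_0}(t,\cdot)$ is bounded exactly when $t\ge t_0$.
\end{proof}

\begin{rmk}
The numerical example of \cite{SZ22} has $m=1$, $\beta=0.1$, and jumps with mean $-0.02$ and second moment $0.06$. All of (ii) applies to it. For every initial intensity, each $g^{t_0}$, inserted in their frontier formula, gives a variance that no admissible strategy attains when $\xi>x_0e^{rT}$. Their Lemma 3.2 and Theorem 4.1 therefore need a growth condition, and by (i) linear growth suffices.
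\end{rmk}

\subsection{Sensitivity analysis}

The next proof combines convexity with the classical thinning coupling of point processes; see \cite{BM96} for its use with Hawkes processes.

\begin{theorem}\label{thm:mono}
Let two markets satisfy the hypotheses of Theorem \ref{thm:main}, with the same $r$ and $\Pi$ and the same history-independent $B$, $\sigma$ and $\eta$. Suppose that $\nu(t,h,\cdot)\le\nu'(t,h',\cdot)$ whenever $h$ is a subsequence of $h'$. Then $L(t,h,s)\le L'(t,h',s)$ for all such pairs, and $\Vc\le\Vc'$.

In particular, in a standard Hawkes market, $\Vc(\xi)$ is nondecreasing in each $\mu_l$ and each $\phi_{lj}$. In the exponential case it is nondecreasing in $\lam_{l0}$, $\lam_{l\infty}$ and $\beta_{lj}$, and it is nonincreasing in $\alpha_l$ provided that $\lam_{l0}\ge\lam_{l\infty}$.
\end{theorem}

\begin{proof}
Start $N'$ from $(t,h')$. Using independent uniform variables, retain an event $(v,z)$ with probability
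\[
\frac{\dd\nu(v,h_{v-},\cdot)}{\dd\nu'(v,h'_{v-},\cdot)}(z),
\]
where $h_v$ consists of $h$ and the events retained so far. The retained events have compensator $\nu$, and the discarded ones have compensator $\nu'-\nu$.

Let $u$ be admissible in the second market, with process $Y$ started from $y=s$. Put $\psi(y)=L(v,h_v)\ang y$. The computation in Lemma \ref{lem:ito} shows that the drift of $\psi(Y)$ is the nonnegative drift given there for the first market, plus
\[
\int\big[\psi(Y+u^\top\eta)-\psi(Y)-\psi_y(Y)\,u^\top\eta\big]\,\dd(\nu'-\nu).
\]
This term is nonnegative because $\psi$ is convex. Hence $L(t,h,s)\le\Eb Y_T^2$. Taking the infimum in \eqref{eq:value} gives $L\le L'$, and Theorem \ref{thm:main} gives $\Vc\le\Vc'$. The remaining claims follow from \eqref{eq:hawkes} and \eqref{eq:exp}.
\end{proof}

\begin{rmk}
The proviso on $\alpha_l$ cannot be dropped. Take $k=m=1$, $\Pi=\Rb$, $B\ne0$, nonzero jumps, $\beta=0$ and $\lam_0<\lam_\infty$. Then $\ell=\exp(-\int_0^T\kappa\,\dd t)$ increases strictly with $\alpha$, so faster mean reversion worsens the frontier.
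\end{rmk}

\subsection{Comparisons with the Poisson model}

For a deterministic intensity $p(t)\in[0,\infty)^m$, put
\[
\Sigma[p]=\sigma\sigma^\top+\sum_lp_l\,J_lJ_l^\top\int z^2\,\nu_l(\dd z),\qquad
\Kc[p]=\int_0^TB^\top\Sigma[p(t)]^{-1}B\,\dd t .
\]
By Theorem \ref{thm:main}(iv) and Corollary \ref{cor:free}, the unconstrained Poisson market with intensity $p$ has $\ell=e^{-\Kc[p]}$. Its minimal variance is $d^2/(e^{\Kc[p]}-1)$.

\begin{theorem}\label{thm:bounds}
In a standard Hawkes market with $\Pi=\Rb^k$ and $B\ne0$,
\begin{equation}\label{eq:bounds}
\frac{d^2}{e^{\Kc[\mu]}-1}\le\Vc(\xi)\le\frac{d^2}{\Kc[\bar\lam]} .
\end{equation}
The lower bound is attained when $\phi=0$. The upper bound is asymptotically attained in the exponential case: if $k=m=1$, $B>0$, $\eta\equiv-\eps\in(-1,0)$, $\alpha=\beta=B/\eps$ and $\lam_\infty=0$, then $\bar\lam\equiv\lam_0$ and
\begin{equation}\label{eq:sharp}
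\Vc(\xi)\ge\frac{\lam_0\eps^2}{B^2T}\,d^2=\frac{\lam_0\eps^2}{\sigma^2+\lam_0\eps^2}\cdot\frac{d^2}{\Kc[\bar\lam]},
\end{equation}
where the first factor on the right tends to $1$ as $\sigma\to0$.
\end{theorem}

\begin{proof}
Since $\lam\ge\mu$, condition (K) holds with $K=\Kc[\mu]$. So $\ell\ge e^{-\Kc[\mu]}$, which is the lower bound. The deterministic control $u=\Sigma[\bar\lam]^{-1}B$ has a gain whose mean and variance both equal $\Kc[\bar\lam]$. Scaling it to have mean $d$ gives the upper bound.

In the example, $\dd\lam=\beta\,\dd\widetilde N$. Hence $D_t=\lam(t+)/\lam_0$ is a square-integrable martingale with mean $1$ and $\Var D_T=\beta^2T/\lam_0$. For any admissible gain $G=\int_0^Tu\,\dd R$,
\[
\Eb[D_TG]=\Eb\int_0^Tu\,D\,(B-\eps\beta)\,\dd t=0 .
\]
If $\Eb G=d$, then $d^2=\operatorname{Cov}(D_T,G)^2\le\Var D_T\,\Var G$, which is \eqref{eq:sharp}.
\end{proof}

\begin{rmk}
At a fixed mean intensity, contagion can move the frontier in either direction. In the example above, $\Vc$ is of order $1/T$ for every $\sigma>0$, whereas it decays exponentially in $T$ in the Poisson market with the same mean intensity.

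For the other direction, take $d>0$, $k=m=1$, nonzero jumps, and \eqref{eq:exp} with $\beta>0$. Write $A_T=A(T,h_T)\le\Kc[\mu]$. The gain of $u=B/\Sigma$ is $A_T$ plus a centered variable with variance $\Eb A_T$, and $\Var A_T\le\Kc[\mu]\,\Eb A_T$. Hence
\[
\Vc(\xi)\le d^2\big(1+\sqrt{\Kc[\mu]}\big)^2\big/\,\Eb A_T .
\]
By Jensen's inequality $\Eb A_T/\Kc[\bar\lam]>1$, and this ratio does not depend on $B$. So for small $B\ne0$ we have $\Vc(\xi)<d^2/(e^{\Kc[\bar\lam]}-1)$, and the Hawkes market is strictly better.
\end{rmk}

\section{Conclusion}\label{sec:con}

The theorem of \cite{SZ22} extends to general memory and convex cone constraints under (K), and its frontier formula extends to unbounded risk premia under (D). In their model, linear growth selects the correct solution of the non-local PDE, while quadratic growth need not. Two questions remain open here. We have not located the uniqueness threshold between these two growth rates. We also do not claim that \eqref{eq:pi} itself belongs to $\Ac$ under (D) alone.

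\appendix
\section{Proof of Lemma \ref{lem:perron}}\label{app:perron}

Fix $(h,s)$. For a Borel function $P$ with $\uP\le P\le1$, and for $p>0$, let
\begin{equation}\label{eq:f}
f^P(t,p)=\min_{a\in\Pi}\Big\{p\,\big(2s\,a^\top b+|\sigma^\top a|^2-\Lambda\big)+\int P^z\ang{s+a^\top\eta}\,\dd\nu\Big\}.
\end{equation}
Equation \eqref{eq:ric} reads $-\dot P=f^P(t,P)$. The function $f^P$ is nondecreasing in $P$ and concave in $p$. Taking $a=0$ gives $f^P\le\Lambda$. In case (D), $f^P\ge-p(\vartheta+\Lambda)$. In case (K), use $P^z\ge e^{-K}$, expand the square and apply \eqref{eq:cs}. The expression in braces is then at least
\begin{equation}\label{eq:coer}
(p\wedge e^{-K})\,|a|_\Sigma^2-2(1+p)\big(\sqrt\kappa+\sqrt\Lambda\big)|a|_\Sigma-p\Lambda .
\end{equation}
In both cases, for $p$ in a compact subset of $(0,\infty)$, $|f^P(t,p)|$ is bounded by an integrable function of $t$ that does not depend on $P$. By concavity, $f^P(t,\cdot)$ is locally Lipschitz with an integrable constant, again uniformly in $P$. Also, if $P_j\downarrow Q$, then $f^{P_j}\downarrow f^Q$, by dominated convergence and an exchange of infima.

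(i) Put $P_0=P$, and let $P_{j+1}(\cdot,h,s)$ solve the scalar equation
\[
-\dot p=f^{P_j}(t,p),\qquad p(T)=1 .
\]
Suppose that $P_j$ is a supersolution of \eqref{eq:ric} with $\uP\le P_j\le1$. Then $P_j$ is a supersolution of the scalar equation. The function $\uP$ is a subsolution of it, since $-\dot\uP\le f^{\uP}(t,\uP)\le f^{P_j}(t,\uP)$ and $\uP(T)\le1$. By scalar comparison, $P_{j+1}$ exists on $[t_h,T]$ and $\uP\le P_{j+1}\le P_j$. It is Borel, being the limit of Picard iterates for the equation with $p$ truncated to $[\uP,1]$. Since $f^{P_j}\ge f^{P_{j+1}}$, it is again a supersolution of \eqref{eq:ric}.

Let $Q=\lim P_j$. The properties of $f$ above allow passage to the limit in
\[
P_{j+1}(t)=1+\int_t^Tf^{P_j}(v,P_{j+1}(v))\,\dd v,
\]
so $Q$ is a solution. If another solution $Q'$ satisfies $Q'\le P_j$, then $-\dot Q'\le f^{P_j}(t,Q')$, and hence $Q'\le P_{j+1}$. Thus $Q$ is the largest solution below $P$.

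(ii) The same passage to the limit shows that $Q$ is a solution. The finite convex functions $H^{P_j}$ converge pointwise, hence locally uniformly, to the strongly convex function $H^Q$. Their minimizers over $\Pi$ therefore converge.

(iii) In case (K), combine \eqref{eq:coer} with $H^P(a^P)\le\Lambda$. In case (D), the inequality $H^P(a^P)\le H^P(0)$ gives $P\,(2s\,a^\top b+|\sigma^\top a|^2)\le\Lambda$ at $a=a^P$. Now use $2|a^\top b|\le2\vartheta+\frac12|\sigma^\top a|^2$. \qed

\section{Proof of Theorem \ref{thm:main}(iv)}\label{app:unique}

The bounds on $L$ come from Lemma \ref{lem:perron}(i). Let $Q$ be a solution with $|\log Q|\le M(1+n(h))$. At a point $(t,h,s)$, write
\[
a=a^L,\qquad a'=a^Q,\qquad y=s+a^\top\eta,\qquad y'=s+a'^\top\eta .
\]
We do not know that the feedback $a'$ is admissible, so we obtain both inequalities between $Q$ and $L$ along the feedback $a$.

\medskip\noindent
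\textbf{Step 1:} Both $F=Q$ and $F=L^2/Q$ satisfy $\Dc^F(a)\ge0$.

For $F=Q$ this follows from \eqref{eq:ric}. Let $F=L^2/Q$ and $\rho=L/Q$, so that $F=\rho L=\rho^2Q$ and $\dot F=2\rho\dot L-\rho^2\dot Q$. Define
\[
I=L\,\big(s(a+a')^\top b+a^\top\sigma\sigma^\top a'-\Lambda\big)+\int L^z(\sgn y)\,y\,y'\,\dd\nu .
\]
Since $a$ minimizes $H^L$ over the convex set $\Pi$,
\[
I-H^L(a)=\tfrac12\nabla H^L(a)^\top(a'-a)\ge0 .
\]
The terms in $b$ and $\Lambda$ cancel in the following combination:
\[
H^F(a)-2\rho I+\rho^2H^Q(a')=F\,|\sigma^\top(a-a')|^2+\int\big[F^z\ang y-2\rho L^z(\sgn y)\,yy'+\rho^2Q^z\ang{y'}\big]\,\dd\nu .
\]
If $yy'\le0$, each term of the integrand is nonnegative. If $yy'>0$, the integrand equals $(L^zy-\rho Q^zy')^2/Q^z$, with $L^z$ and $Q^z$ evaluated at the common sign. Therefore
\[
\Dc^F(a)\ge2\rho\,\Dc^L(a)-\rho^2\,\Dc^Q(a')=0 .
\]

If $\log Q$ is bounded, then $F\ang{Y^*}$ is a submartingale for both choices of $F$, by Lemma \ref{lem:ito} and $\Eb\sup(Y^*)^2<\infty$. Starting $Y^*$ from $s$ gives $F\le\Eb(Y_T^*)^2=L$. So $Q\le L$ and $L^2/Q\le L$, that is, $Q=L$.

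\medskip\noindent
\textbf{Step 2:} Construct a barrier under (H).

By Lemma \ref{lem:perron}(iii) and $e^{-K}\le L\le1$, there is a constant $c_0$ such that
\[
\int L^z\ang y\,\dd\nu\le2\Lambda+2|a|_\Sigma^2\le c_0(\kappa+\Lambda)L .
\]
Put $c_1=c_0e^{M+2}$, and choose $\delta>0$ with $c_1\int_0^\delta\hat\phi\le1$. Fix $\bar t\le T$. For $(\bar t-\delta)^+\le t\le\bar t$, define
\[
V(t,h)=\exp\Big((M+1)\,n(h)+c_1\big(K-A(t,h)\big)+c_1\int_t^{\bar t}\widehat\Lambda(v,h)\,\dd v\Big).
\]
Then $\dot V=-c_1(\kappa+\widehat\Lambda)V$ and $V^z\le e^{M+2}V$. Since $\Dc^L(a)=0$,
\[
\Dc^{VL}(a)=\dot VL+\int(V^z-V)\,L^z\ang y\,\dd\nu\le0 .
\]

\medskip\noindent
\textbf{Step 3:} Compare backward in time.

Suppose that $Q=L$ at time $\bar t$, as is true for $\bar t=T$. For $\eps>0$ and either choice of $F$, let $\Psi=F-L-\eps VL$. Then $\Dc^\Psi(a)\ge0$, and $\Psi\le0$ at time $\bar t$. Moreover, $\Psi$ is bounded above, because $F\le e^{M(1+n(h))}$ and $VL\ge e^{(M+1)n(h)-K}$.

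Start $Y^*$ from $s$ at a state $(t,h)$ with $(\bar t-\delta)^+\le t\le\bar t$. By Lemma \ref{lem:ito}, $\Psi\ang{Y^*}$ is a local submartingale on $[t,\bar t]$. It is bounded above by a multiple of the integrable variable $\sup(Y^*)^2$, so Fatou's lemma gives $\Psi(t,h,s)\le0$. Letting $\eps\downarrow0$ yields $F\le L$ for both choices of $F$, hence $Q=L$ on this interval. As $\delta$ does not depend on $\bar t$, finitely many repetitions cover $[0,T]$. \qed

\section{Regularity for one jump source}\label{app:reg}

Let $m=1$ and $\beta>0$. We show that every solution $g$ of \eqref{eq:pde} is $C^1$. Put $U(t,x)=g(t,\lam_\infty+xe^{-\alpha t})$. For a smooth function $\Phi$, the equation becomes
\begin{equation}\label{eq:char}
\partial_tU(t,x)=\Phi\big(t,x,U(t,x+\beta e^{\alpha t})-U(t,x)\big),\qquad U(T,x)=0 .
\end{equation}
Since $U$ is locally bounded, it is Lipschitz in $t$, locally uniformly in $x$.

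Use $y=x+\beta e^{\alpha t}$ as the time variable. Then $t=\theta(y-x)$, where $\theta(v)=\alpha^{-1}\log(v/\beta)$. The function $V(y,x)=U(\theta(y-x),x)$ solves
\[
\partial_yV=\theta'(y-x)\,\Phi\big(\theta(y-x),x,U(\theta(y-x),y)-V\big),\qquad V(x+\beta e^{\alpha T},x)=0 .
\]
On the right side, the parameter $x$ enters $U$ only through its time argument. The right side is thus measurable in $y$, and locally Lipschitz in $(x,V)$, locally uniformly in $y$. By Gronwall's inequality $V$ is locally Lipschitz, so $U$ is continuous.

By \eqref{eq:char}, $\partial_tU$ now exists everywhere and is jointly continuous. Extend $U$ beyond $t=0$ and $t=T$ affinely in $t$, with matching derivative. The right side of the equation for $V$ is then continuous, together with its derivatives in $(x,V)$. Solutions of such an ordinary differential equation are $C^1$ jointly in time, initial data and parameters \citep[Chapter V]{Ha64}. Hence $V$, $U$ and $g$ are $C^1$. \qed

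\end{document}
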